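# Shared Replay for Assumption-Free Transfer in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that meets $M$ multi-armed bandit tasks in sequence, each with $K$ arms and $T$ rounds. Known guarantees for transfer rest on a model of how the tasks are related, such as a dissimilarity bound or a parametric prior. We assume no relation at all. Instead, we compete with the best in hindsight among any $N$ single-task bandit algorithms. Our method has regret at most a multiplicative factor times that of the best algorithm, plus $\tilde O(K\sqrt{MT\ln N})$. The factor is $O(\ln KMT)$ if the algorithms use at most $T/(2K)$ rewards per arm for their decisions, and $O(K\ln KMT)$ in general. We prove that the additive term and the factor $K$ are both optimal up to logarithms. The main tool is a sampling scheme that evaluates exponentially many learning algorithms at the expected cost of running one.

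## 1 Introduction

This paper is about what one bandit task can teach a learner about the next. A recommender that has served many users should explore less with a new one. If the new user is unlike the others, however, the old data can do harm.

The usual response is to posit a model of similarity. In the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem of Wang et al. (2021), the mean of each arm varies by at most a known $\epsilon$ across tasks. Wang et al. (2022) give a near-optimal Thompson sampling (TS) algorithm for it. Other works posit clusters, low rank, or a Gaussian prior. Each model has its own algorithm, whose guarantee lapses when the model is wrong.

Supervised learning has an alternative to such modeling. One fixes a hypothesis class and competes with its best member, at a price logarithmic in the size of the class. For bandits, the natural hypotheses are *exploration strategies*. Examples are TS with a given prior, UCB on a given subset of arms, or a trained network that chooses arms. We ask whether the same principle holds for them.

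There are two obstacles. First, a strategy reacts to its own observations, so running one says little about how another would have behaved. General methods for combining bandit algorithms pay polynomially in their number (Agarwal et al., 2017). Second, regret is hidden and can be as large as $T$ on a single task, because a strategy that skips an arm never learns what it missed. Treating each task as one round of an online game then costs $T\sqrt M$. We aim for $\sqrt{MT}$, the rate when all tasks are identical.

This paper makes four contributions.

1. We give an algorithm, SharedReplay, that competes with any class of $N$ strategies on any sequence of tasks, with additive regret $\tilde O(K\sqrt{MT\ln N})$ (Theorems 4.1 and 4.2).
2. We prove matching lower bounds for the additive term and for the multiplicative factor $K$ in the unrestricted case (Theorems 4.3 and 4.4).
3. We derive guarantees for $\epsilon$-MPMAB with unknown $\epsilon$, and for learning a prior from an arbitrary family.
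4. Technical highlight: we simulate all strategies on one table of rewards, and pull an arm only when the weight of the strategies waiting for it reaches a single random threshold. This costs no more than running one strategy drawn from the weights. It inflates the average second moment of the loss estimates by only $\tilde O(K)$, regardless of $N$ and $T$ (Lemma 5.2).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. For a distribution $w$ and a function $f$, $\langle w,f\rangle$ is the mean of $f$ under $w$. Let $\Lambda$ be the smallest odd integer that is at least $40\ln(KMT)$. The symbol $O$ hides universal constants, and $\tilde O$ also hides powers of $\Lambda$.

### 2.1 Problem Formulation

There are $M$ players (tasks) and $K\ge2$ arms. Arm $i$ gives player $p$ independent rewards from an unknown distribution on $[0,1]$ with mean $\mu_i^p$. An adversary fixes these distributions in advance, with no constraint across players. Let $\mu_*^p=\max_i\mu_i^p$ and $\Delta_i^p=\mu_*^p-\mu_i^p$.

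**Protocol.** The players act one after another, for $T\ge2K$ rounds each, and share all observations. This is a sequential case of the protocol of Wang et al. (2022), with $T$ counting rounds per player.

**Performance metric.** If player $p$ pulls arm $i$ a total of $n_i^p$ times, the collective regret is
$$\mathrm{Reg}=\sum_{p\in[M]}\sum_{i\in[K]}\Delta_i^p\,\mathbb E[n_i^p].$$

**Strategies.** A *strategy* is a possibly randomized algorithm for one player that starts with no data. It may depend on the index $p$, and hence on side information about the player. Let $\mathrm{Reg}^p(A)$ be the expected regret of strategy $A$ when run alone for player $p$. Given a class $\mathcal A$ of $N\ge2$ strategies, our benchmark is
$$\mathrm{Reg}^*=\min_{A\in\mathcal A}\sum_{p\in[M]}\mathrm{Reg}^p(A).$$

Let $\tau=\lfloor T/(2K)\rfloor$, so that $\tau\ge T/(4K)$. A strategy is *light* if it ignores all but the first $\tau$ rewards of each arm. It may still pull any arm as often as it likes. For example, successive elimination stopped after $\tau$ rounds is light and has regret $\tilde O(\sqrt{KT})$.

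### 2.2 Existing Results

**Known dissimilarity.** In $\epsilon$-MPMAB, $|\mu_i^p-\mu_i^q|\le\epsilon$ for all $i,p,q$. The $\alpha$-subpar arms are $\mathcal I_\alpha=\{i:\Delta_i^p>\alpha\text{ for some }p\}$. Given $\epsilon$, the algorithms of Wang et al. (2021, 2022) divide the gap-dependent regret on $\mathcal I_{O(\epsilon)}$ by $M$. Wang et al. (2021, Theorem 11) show that this improvement of the $\ln T$ term is impossible when $\epsilon$ is unknown.

**Gaussian priors.** When tasks come from a Gaussian prior with unknown mean, Kveton et al. (2021) bound the price of learning the prior by $\tilde O(T^2\sqrt M)$, omitting $K$. Basu et al. (2021) improve this to $\tilde O(\sqrt{MT})$. Both bounds are Bayesian and require the model to be correct.

### 2.3 Baselines

Running UCB1 separately for each player gives regret $O(M\sqrt{KT\Lambda})$ (Auer et al., 2002a). Running EXP3 over $\mathcal A$, with one player per round, gives $\mathrm{Reg}^*+O(T\sqrt{MN\ln N})$ (Auer et al., 2002b). EXP4 depends only on $\ln N$, but it does not control our benchmark. It compares with the advice given along the learner's history, which is not what a strategy would do on its own.

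## 3 Algorithm

Set
$$R=3\sqrt{KT\Lambda},\qquad B=3K\Lambda\sqrt{MT/\ln N},\qquad Y=B/K,\qquad \eta=2^{-14}/B .$$
If $Y<R$, every player runs UCB1. From now on, assume $Y\ge R$.

**Simulation.** Fix a player and drop the index $p$. We regard its rewards as two hidden tables $X,X'\in[0,1]^{K\times\tau}$ of independent draws. Pulling arm $i$ reveals the next entry in row $i$ of either table. Revealing both tables in full takes at most $T$ pulls.

To *simulate* a light strategy $A$, we answer its $n$-th pull of arm $i$ with $X_{i,n}$ whenever $n\le\tau$. Each entry is revealed once and then reused by all strategies. Let $n_i^A(t)$ count the pulls of arm $i$ in the first $t$ simulated steps. Let $\hat\mu_i(n)$ be the mean of $X_{i,1},\dots,X_{i,n}$. The *regret* and the *score* of the run are
$$r_A(t)=\sum_i\Delta_i\,n_i^A(t),\qquad S_A(t)=\sum_i n_i^A(t)\,\hat\mu_i\big(n_i^A(t)\wedge\tau\big).$$
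Only the score is observable. We write $r_A=r_A(T)$. The score $S'_A$ uses the same counts with the table $X'$.

**Audits.** For $R\le y\le T$, the routine Audit$(y)$ runs successive elimination (Even-Dar et al., 2006) on $X$ for $\lceil\Lambda T^2/y^2\rceil$ rounds. After round $n$, it removes every arm whose empirical mean is more than $2\sqrt{\Lambda/n}$ below the best remaining one. It returns the empirically best remaining arm and its empirical mean.

**Algorithm 1: SharedReplay.** Start with the uniform distribution $w$ on a class $\mathcal A$ of light strategies. For each player, draw a fresh random seed for every strategy and do the following.

1. **Insure.** If $Y<T$, let $(j_0,v_0)=\text{Audit}(Y)$. Modify every strategy so that, after the first step $t$ with $tv_0-S_A(t)>3Y$, it pulls only $j_0$. Below, $r_A$ and $S_A$ refer to the modified runs.

2. **Race.** Draw $\Lambda$ *runners* independently from $w$. For $x=8R,16R,32R,\dots$, hold a heat:
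   - Simulate all runners in lockstep from step 1.
   - After each step, drop those whose score is more than $x$ below the best remaining score.
   - Abandon the heat as soon as fewer than half remain.

   Stop at the first heat that is not abandoned, and keep its value of $x$. Let $A_\circ$ be its highest-scoring survivor, and set $v=S_{A_\circ}(T)/T$.

3. **Replay.** Let $t_A$ be the first step with $tv-S_A(t)>3R$, and call $A$ *halted* if there is one. Otherwise let $t_A=T$. Draw $V$ uniformly from $(0,1]$.

   Start with no entry of $X$ *released*, even if it was revealed earlier. Each strategy advances toward step $t_A$ until it needs an unreleased entry, and then waits. While some entry is awaited by strategies of total weight at least $V$, release it, revealing it in both $X$ and $X'$.

   A strategy *completes* if it gets through step $t_A$. Let $V_A$ be the largest value of $V$ at which $A$ completes. Define
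   $$\xi_A=\begin{cases}2R&\text{if $A$ is halted,}\\ Tv-S'_A(T)&\text{otherwise.}\end{cases}$$
   Let $\ell_A$ be $\xi_A+128R$ clipped to $[0,256R]$, and set
   $$\hat\ell_A=\frac{\ell_A\,\mathbf 1\{A\text{ completes}\}}{\max(V_A,e^{-\Lambda})}.$$

4. **Inspect.** Select at most one scale $y\in\{R,2R,4R,\dots\}$ with $y\le Y\wedge T$, choosing $y$ with probability $y/B$. If a scale is selected, let $\hat v$ be the value returned by Audit$(y)$.

   If in addition $x+T(\hat v-v)\ge50y$, simulate every strategy until $t\hat v-S_A(t)>3y$ or until step $T$. Set $F_A=1$ for the strategies that meet this inequality. In all other cases, $F_A=0$.

5. **Exploit.** In each remaining round, pull arm $i$ with probability $n_i^{A_\circ}(T)/T$.

6. **Update.** Multiply $w(A)$ by $\exp(-\eta\hat\ell_A-F_A/2)$ and renormalize.

The probabilities in step 4 sum to at most $2Y/B\le1$. Lemma 5.2 shows that $\hat\ell_A$ can be computed from the revealed entries.

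The replay learns about regrets below $R$, which noise can hide on any single task. The inspection learns about regrets above $R$, which are visible once a better arm is known. The race protects the player from a poor minority of strategies, and the insurance limits the damage from a poor majority.

## 4 Main Results

**Theorem 4.1 (Light strategies).** *For every class of $N$ light strategies and every instance, SharedReplay satisfies*
$$\mathrm{Reg}\le O(\Lambda)\,\mathrm{Reg}^*+O\big(\Lambda^2K\sqrt{MT\ln N}\big).$$

For an arbitrary strategy $A$, let $J_A^p$ be the first arm that it pulls $\tau$ times when run for player $p$.

**Theorem 4.2 (Arbitrary strategies).** *For every class of $N$ strategies, there is an algorithm that satisfies, on every instance,*
$$\mathrm{Reg}\le O(\Lambda)\min_{A\in\mathcal A}\sum_{p}\Big(\mathrm{Reg}^p(A)+T\,\mathbb E\big[\Delta^p_{J^p_A}\big]\Big)+O\big(\Lambda^2K\sqrt{MT\ln N}\big).$$
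*The first term is at most $O(K\Lambda)\,\mathrm{Reg}^*$.*

The extra factor $K$ is therefore paid only on runs in which the comparator pulls a suboptimal arm $\tau$ times. The next two theorems show that neither the additive term nor this factor can be improved, up to logarithms.

**Theorem 4.3 (Additive lower bound).** *Let $\alpha\ge1$, $K\ge16$, $T\ge\max(2K,100\alpha)$, $N\ge K^2$ and $M\ge K^3\ln N$. There is a class of at most $N$ light strategies such that every algorithm has, on some instance,*
$$\mathrm{Reg}\ge\alpha\,\mathrm{Reg}^*+\Omega\Big(\frac{K\sqrt{MT\ln N}}{\Lambda\sqrt\alpha}\Big).$$

**Theorem 4.4 (Multiplicative lower bound).** *Let $d=\lceil\log_2(100M)\rceil$ and $K\ge2d+2$. There is a class of strategies with $\ln N\le d\ln K$ such that every algorithm has, on some instance,*
$$\mathrm{Reg}\ge\frac{M\sqrt T}{25}\qquad\text{and}\qquad\mathrm{Reg}^*\le\frac dK\,M\sqrt T .$$

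So for unrestricted strategies, any factor below $K/(50d)$ forces an additive term linear in $M$.

**Comparison with baselines.** Relative to EXP3, we accept a multiplicative factor. In exchange, $N$ is replaced by $\ln N$ and $T$ by $\sqrt T$, up to a factor $\tilde O(K)$. The additive term falls below the regret bound of independent learning once $M$ exceeds $K\ln N$ by a polylogarithmic factor.

**Unknown dissimilarity.** Taking one strategy for each subset of arms gives the following.

**Corollary 4.5.** *There is an algorithm that is not given $\epsilon$ and has the following guarantee. On every $\epsilon$-MPMAB instance whose nonzero gaps exceed $8\sqrt{K\Lambda/T}$,*
$$\mathrm{Reg}\le\tilde O\Big(\sum_{i\notin\mathcal I_{2\epsilon}}\ \sum_{p:\Delta_i^p>0}\frac1{\Delta_i^p}+K^{3/2}\sqrt{MT}\Big).$$

The cost of the subpar arms thus grows as $\sqrt M$ rather than $M$. This is compatible with the impossibility result in Section 2.2, because the last term is not logarithmic in $T$.

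**Unknown priors.** Suppose the tasks are drawn independently from one of $N$ priors, which may correlate the arms in any way. Let $\mathcal A$ contain a Bayes-optimal strategy for each prior. Taking expectations in Theorem 4.2 bounds the Bayes regret by $O(K\Lambda)$ times that of the optimal policy that knows the prior, plus $\tilde O(K\sqrt{MT\ln N})$. Against the best light policy, the factor is $O(\Lambda)$. If no prior in the family is correct, the bounds still hold against the best of these strategies in hindsight.

## 5 Proof Ingredients

Fix a player. The analysis is organized around the outcome of the race,
$$z=x+r_{A_\circ}.$$
Appendix A defines a clean event $\mathcal E$, on which $X$ concentrates and the runners are a representative sample of $w$.

The first lemma shows that the race is expensive only when a constant share of the weight is at fault.

**Lemma 5.1 (Race).** *On $\mathcal E$, no runner is simulated beyond regret $3z$. If $z\ge16R$, then $w\{A:r_A\ge z/8\}\ge1/4$.*

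**Technical highlight.** A strategy may need up to $K\tau$ entries. If we released entries independently, each with probability equal to its demand, a given strategy could complete with exponentially small probability. A common threshold avoids this.

**Lemma 5.2 (Shared replay).** *Fix $w$, $X$, the seeds and $v$.*

1. *Strategy $A$ completes if and only if $V\le V_A$. In that case, $V_A$ is determined by the released entries.*
2. *For every $u\in(0,1]$, $w\{A:V_A<u\}\le Ku$.*
3. *The expected regret of revealing the released entries of $X$ is at most $\sum_Aw(A)\,r_A(t_A)$.*

*Proof.* Let $V\le V'$. We claim that every entry released at level $V'$ is also released at level $V$. Otherwise, take the first entry that violates this. All entries released before it at level $V'$ are released at level $V$. So the strategies that awaited it at level $V'$ still await it when the replay at level $V$ ends. Their weight is at least $V'\ge V$, a contradiction.

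Hence the released set does not depend on the order of releases, and it shrinks as $V$ grows. The replay at any higher level can therefore be reconstructed from the released entries. The released set changes only at finitely many levels and the release condition is a weak inequality, so the largest level $V_A$ exists. This proves part 1.

When the replay at level $u$ ends, each incomplete strategy awaits the first unreleased entry of some row. There are at most $K$ such entries, and each is awaited by weight less than $u$. This proves part 2.

Let $q_{i,n}$ be the weight of the strategies that read $X_{i,n}$ by step $t_A$. That entry is released only if $V\le q_{i,n}$. The expected regret is thus at most $\sum_{i,n}\Delta_iq_{i,n}\le\sum_Aw(A)r_A(t_A)$. ∎

Part 2 gives the bound that controls our importance weights:
$$\sum_A\frac{w(A)}{\max(V_A,e^{-\Lambda})}=\int_0^{e^\Lambda}w\{V_A<1/s\}\,ds\le1+K\Lambda .\tag{1}$$

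It remains to match what a player pays with what the weights learn. On $\mathcal E$, define
$$\Gamma=\begin{cases}\langle w,r\wedge R\rangle&\text{if }z\le64R,\\ z&\text{if }z>64R,\end{cases}$$
and let $\Gamma=0$ outside $\mathcal E$.

**Lemma 5.3 (Cost).** *The expected regret of the player is $O\big(\Lambda\,\mathbb E[\Gamma]+K^2\Lambda^2T/B+1/M\big)$.*

**Lemma 5.4 (Progress).** *For every fixed $A^*\in\mathcal A$,*
$$\mathbb E[\Gamma]\le\mathbb E\Big[\langle w,\hat\ell\rangle-\hat\ell_{A^*}+\frac{\langle w,F\rangle}{4\eta}-\frac{F_{A^*}}{2\eta}\Big]+O\big(\mathrm{Reg}^p(A^*)+1/M\big).$$

The exponential-weights potential bounds the sum of the bracketed terms over all players. Theorem 4.1 then follows (Appendix B).

## 6 Related Work

Transfer between bandit tasks has been studied under bounded dissimilarity (Wang et al., 2021, 2022), clusters (Lee et al., 2023), and low rank (Jedra et al., 2024; Duong et al., 2024). When such a model is correct, a specialized algorithm can have a better dependence on $K$ than our general bound. Several of these works also allow the tasks to be interleaved.

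Bayesian treatments include Kveton et al. (2021) and Basu et al. (2021). Simchowitz et al. (2021) bound the sensitivity of TS to an arbitrary misspecified prior. Hsu et al. (2019), Kveton et al. (2020), and Sharma and Suggala (2025) tune exploration strategies on simulated or offline tasks from a fixed distribution. We learn online, pay for every observation, and make no distributional assumption. Khodak et al. (2023) tune mirror descent across a sequence of adversarial tasks.

Corral (Agarwal et al., 2017) combines bandit algorithms within one task, at a cost polynomial in their number. Luo et al. (2022) obtain a logarithmic dependence for specially designed base algorithms. We know of no earlier online bound that is logarithmic in $N$ for arbitrary learning algorithms.

Several components of our method have precedents. The update is exponential weights with importance weighting (Littlestone and Warmuth, 1994; Auer et al., 2002b). Feeding a bandit algorithm from per-arm queues of stored rewards appears in Mandel et al. (2015). Lykouris et al. (2018) and Allen-Zhu et al. (2018) discard low-weight actions to obtain small-loss bounds. Random checks at many scales are used by Auer et al. (2019), and Duong et al. (2024) explore on randomly chosen tasks. To our knowledge, the common-threshold replay and its combination with the race are new.

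## 7 Conclusion

We showed that a sequence of bandit tasks can be used to select an exploration strategy, at a price logarithmic in the number of candidates and with no assumption relating the tasks. The result is statistical: the running time is polynomial in $N$, which is prohibitive for large classes. It does not cover players who act concurrently. We also do not know whether the factor $\Lambda$ in Theorem 4.1 can be made constant.

## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
- Allen-Zhu, Z., Bubeck, S., and Li, Y. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.
- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002b.
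- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- Basu, S., Kveton, B., Zaheer, M., and Szepesvári, C. No regrets for learning the prior in bandits. *NeurIPS*, 2021.
- Duong, T., Wang, Z., and Zhang, C. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Hsu, C.-W., Kveton, B., Meshi, O., Mladenov, M., and Szepesvári, C. Empirical Bayes regret minimization. arXiv:1904.02664, 2019.
- Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.
- Khodak, M., et al. Meta-learning adversarial bandit algorithms. *NeurIPS*, 2023.
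- Kveton, B., et al. Meta-learning bandit policies by gradient ascent. arXiv:2006.05094, 2020.
- Kveton, B., et al. Meta-Thompson sampling. *ICML*, 2021.
- Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- Littlestone, N. and Warmuth, M. The weighted majority algorithm. *Information and Computation*, 1994.
- Luo, H., Zhang, M., Zhao, P., and Zhou, Z.-H. Corralling a larger band of bandits: A case study on switching regret for linear bandits. *COLT*, 2022.
- Lykouris, T., Sridharan, K., and Tardos, É. Small-loss bounds for online learning with partial information. *COLT*, 2018.
- Mandel, T., Liu, Y.-E., Brunskill, E., and Popović, Z. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.
- Sharma, D. and Suggala, A. Offline-to-online hyperparameter transfer for stochastic bandits. *AAAI*, 2025.
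- Simchowitz, M., et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.
- Wang, Z., Zhang, C., Singh, M. K., Riek, L., and Chaudhuri, K. Multitask bandit learning through heterogeneous feedback aggregation. *AISTATS*, 2021.
- Wang, Z., Zhang, C., and Chaudhuri, K. Thompson sampling for robust transfer in multi-task bandits. *ICML*, 2022.

---

# Appendix

**Outline.** Appendix A collects basic facts. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Basic Definitions and Facts

Fix a player. The weights $w$ depend only on earlier players, so they are independent of the current tables and seeds. Revealing an entry of row $i$ costs regret $\Delta_i$. Hence simulating $A$ through step $t$ costs at most $r_A(t)$.

**Definition A.1 (Clean event).** Let $q$ be the largest number with $w\{A:r_A\ge q\}\ge1/4$. The event $\mathcal E$ holds if

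- $|\hat\mu_i(n)-\mu_i|\le\sqrt{\Lambda/n}$ for all $i\in[K]$ and $n\le\tau$; and
- fewer than half of the runners have $r_A>q$.

Given $w$, $X$ and the seeds, the runners are independent, and each has $r_A>q$ with probability less than $1/4$. Hoeffding's inequality therefore gives
$$\Pr(\mathcal E^c)\le Te^{-2\Lambda}+e^{-\Lambda/8}\le2(KMT)^{-5}.$$

Let $\mathbb E'$ denote expectation given $w$, $X$, the seeds and the runners. These determine $\mathcal E$, $z$, and every $r_A$ and $V_A$.

We call a term *negligible* if it is $O(1/M)$. The quantities in Lemmas 5.3 and 5.4 have $\mathbb E'$-expectation $O(T+R+B)$ in absolute value. Their contributions from $\mathcal E^c$ are thus negligible, even after multiplication by $\Lambda$. The following facts hold on $\mathcal E$.

**Fact A.2 (Scores).** *Every run satisfies $|t\mu_*-S_A(t)-r_A(t)|\le R$ for all $t\le T$.*

*Proof.* With $n_i=n_i^A(t)$, the error is at most
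$$\sum_i\Big(\sqrt{\Lambda n_i}+n_i\sqrt{\Lambda/\tau}\Big)\le\sqrt{KT\Lambda}+2\sqrt{KT\Lambda}=R.\qquad∎$$

**Fact A.3 (Audits).** *Audit$(y)$ reads at most $\tau$ entries per row and costs at most $6K\Lambda T/y$. Its output $(j,\hat v)$ satisfies $T|\hat v-\mu_*|\le y$ and $T\Delta_j\le2y$.*

*Proof.* The number of rounds is $m=\lceil\Lambda T^2/y^2\rceil\le\lceil T/(9K)\rceil\le\tau$. An optimal arm is never removed, and the final empirical means are accurate to $y/T$. This gives both accuracy claims.

A suboptimal arm is removed once $4\sqrt{\Lambda/n}<\Delta_i$, so it is read at most $17\Lambda/\Delta_i^2$ times. Its cost is at most $\min(17\Lambda/\Delta_i,m\Delta_i)\le\sqrt{17\Lambda m}\le6\Lambda T/y$. ∎

Since $y\ge R$, the two facts together give
$$|t\hat v-S_A(t)-r_A(t)|\le2y.\tag{2}$$

**Fact A.4 (Insurance).** *After step 1, $r_A\le8Y\wedge T$, and $r_A$ is at most three times the regret of the unmodified run.*

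*Proof.* There is nothing to prove if $Y\ge T$. Otherwise, apply (2) with $y=Y$. A run that never switches has $r_A\le5Y$. A run that switches after step $t$ has $Y<r_A(t)\le5Y+1\le6Y$, and its remaining steps add at most $2Y$. ∎

An unmodified light strategy has the same law in simulation as in a real run. Hence
$$\mathbb E[r_A\mathbf 1_{\mathcal E}]\le3\,\mathrm{Reg}^p(A).\tag{3}$$

## B Proofs of Theorem 4.1, Theorem 4.2 and Corollary 4.5

### B.1 The Race

*Proof of Lemma 5.1.* Scores lie in $[0,T]$, so the race ends. Call the survivors of the last heat *finalists*. They form a majority of the runners. By Fact A.2, each finalist $A$ satisfies
$$r_{A_\circ}-2R\le r_A\le z+2R.$$

Suppose some heat simulates step $t$. Then a majority of the runners remained after step $t-1$, and this majority contains a finalist. Every remaining runner had a score at most $x$ below that finalist's at step $t-1$. Since $8R\le x\le z$, its regret after step $t$ is at most
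$$(z+2R)+x+2R+1\le3z.$$

Now let $z\ge16R$. We show that a majority of the runners have $r_A\ge z/8$.

- If $r_{A_\circ}\ge z/2$, every finalist has $r_A\ge z/2-2R\ge z/8$.
- Otherwise $x>z/2\ge8R$, so the heat with threshold $x/2$ was abandoned. That heat dropped a majority of the runners. By Fact A.2, each of them has $r_A\ge x/2-2R\ge x/4\ge z/8$.

Fewer than half of the runners have $r_A>q$. Hence $z/8\le q$, which proves the claim. ∎

### B.2 The Replay and the Inspection

We work on $\mathcal E$. Let $g=T(\mu_*-v)$. Fact A.2 gives $|g-r_{A_\circ}|\le R$, and so $-R\le g\le z$. It also gives
$$\big|tv-S_A(t)-r_A(t)+tg/T\big|\le R .$$
Applying this at step $t_A-1$ gives $r_A(t_A)\le4R+\max(g,0)+1\le r_{A_\circ}+6R$. Applying it at step $t_A$ for a halted strategy gives $r_A(t_A)\ge R$. In summary,
$$r_A(t_A)\le r_A\wedge z\ \text{ for all }A,\qquad r_A\ge R\ \text{ if $A$ is halted}.\tag{4}$$

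Next, suppose that step 4 selects scale $y$. The test statistic $x+T(\hat v-v)$ is within $y+R\le2y$ of $z$. So the test can pass only if $z\ge48y$, and it must pass if $z\ge52y$.

When the test passes, (2) has three consequences:

- Every strategy is simulated to regret at most $5y+1\le6y$. Each row therefore costs at most $6y$, and the simulation costs at most $6Ky$.
- If $F_A=1$, then $r_A\ge y$.
- If $r_A\ge6y$, then $F_A=1$.

Summing the second consequence over the dyadic scales gives
$$\mathbb E'[F_A]\le\sum_{y\le r_A}\frac yB\le\frac{2r_A}B.\tag{5}$$

Suppose $z>64R$, and let $y$ be the largest number of the form $2^jR$ with $y\le z/64$. Then $y\ge R$ and $y>z/128$. Lemma 5.1 and Fact A.4 give $z/8\le8Y\wedge T$, so $y$ is an available scale. At this scale the test passes, and every strategy with $r_A\ge z/8$ receives $F_A=1$. By Lemma 5.1,
$$\mathbb E'\langle w,F\rangle\ge\frac y{4B}\ge\frac z{512B}\qquad\text{if }z>64R.\tag{6}$$

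### B.3 Cost and Progress

*Proof of Lemma 5.3.* On $\mathcal E$ we have $\Gamma\ge\langle w,r\wedge R\rangle$ in both cases of its definition. We bound each source of regret.

*Audits.* By Fact A.3, step 1 costs at most $6K^2\Lambda T/B$. There are at most $\Lambda$ scales, so the audit in step 4 costs at most $6K\Lambda^2T/B$ in expectation.

*Race and exploitation.* Let $A_1,\dots,A_\Lambda$ be the runners. The race costs at most $\sum_k(r_{A_k}\wedge3z)$. Step 5 costs at most $r_{A_\circ}$ in expectation, which is one term of this sum. Moreover,
$$\sum_k(r_{A_k}\wedge3z)\le192\sum_k(r_{A_k}\wedge R)+3\Lambda z\,\mathbf 1\{z>64R\}.$$
The runners are drawn from $w$, so the sum on the right has expectation $\Lambda\,\mathbb E\langle w,r\wedge R\rangle$. The total is $O(\Lambda)\,\mathbb E[\Gamma]$, up to a negligible term.

*Replay.* By Lemma 5.2 and (4), the two tables together cost at most $2\langle w,r\wedge z\rangle\le128\,\Gamma$ in expectation.

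*Simulation in step 4.* Since $Ky\le B$, its expected cost is at most
$$\sum_{y\le z/48}\frac yB\cdot6Ky\le\frac z4.$$
The cost is zero unless $z\ge48R$. In that case Lemma 5.1 gives $\langle w,r\wedge R\rangle\ge R/4$, and hence $z\le256\,\Gamma$. ∎

*Proof of Lemma 5.4.* Under $\mathbb E'$, the variable $\ell_A$ depends only on $X'$, which is independent of $V$. So
$$\mathbb E'[\hat\ell_A]=\mathbb E'[\ell_A]\cdot\frac{V_A}{\max(V_A,e^{-\Lambda})}.$$
This is at most $\mathbb E'[\ell_A]$. By Lemma 5.2, equality holds outside a set of weight at most $Ke^{-\Lambda}$. Therefore, up to a negligible term,
$$\mathbb E'\big[\langle w,\hat\ell\rangle-\hat\ell_{A^*}\big]\ge D,\qquad\text{where }D=\mathbb E'\big[\langle w,\ell\rangle-\ell_{A^*}\big].$$
We work on $\mathcal E$ and distinguish two cases.

*Case 1: $z\le64R$.* If $A$ is not halted, then $\mathbb E'[\xi_A]+g=r_A$, because the counts do not depend on $X'$. If $A$ is halted, then $\xi_A+g\in[R,66R]$, and $r_A\ge R$ by (4). In both situations,
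$$r_A\wedge R\le\mathbb E'[\xi_A]+g\le66\,r_A .$$

Except with probability $Te^{-2\Lambda}$, the table $X'$ satisfies the concentration in Definition A.1. Then $\xi_A$ is within $R$ of its conditional mean, so $|\xi_A|\le66R$ by (4), and no clipping occurs. Clipping thus changes the means negligibly. The common shifts $g$ and $128R$ cancel in $D$. Up to a negligible term, we obtain $D\ge\Gamma-66\,r_{A^*}$.

*Case 2: $z>64R$.* Here $D\ge-256R\ge-4z$. By (6), $\mathbb E'\langle w,F\rangle/(4\eta)\ge8z$. The sum of the two is at least $z=\Gamma$.

In both cases, up to a negligible term,
$$\Gamma\le\mathbb E'\Big[\langle w,\hat\ell\rangle-\hat\ell_{A^*}+\frac{\langle w,F\rangle}{4\eta}\Big]+66\,r_{A^*}.$$
By (5), $\mathbb E'[F_{A^*}]/(2\eta)\le2^{14}r_{A^*}$. Taking expectations and using (3) completes the proof. ∎

### B.4 Concluding the Proofs

*Proof of Theorem 4.1.* If $Y<R$, then $M\Lambda<K\ln N$. In that case UCB1 has regret $O(M\sqrt{KT\Lambda})=O(K\sqrt{MT\ln N})$.

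Assume $Y\ge R$, and let $A^*$ attain $\mathrm{Reg}^*$. For $u\ge0$ and $F\in\{0,1\}$, the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
$$e^{-u-F/2}\le1-u+u^2-F/4 .$$
The final unnormalized weight of $A^*$ is at most the final total weight. Taking logarithms, applying the display with $u=\eta\hat\ell_A^p$, and dividing by $\eta$ gives
$$\sum_p\Big(\langle w^p,\hat\ell^p\rangle-\hat\ell^p_{A^*}+\frac{\langle w^p,F^p\rangle}{4\eta}-\frac{F^p_{A^*}}{2\eta}\Big)\le\frac{\ln N}\eta+\eta\sum_p\big\langle w^p,(\hat\ell^p)^2\big\rangle .$$
By (1),
$$\mathbb E\big\langle w^p,(\hat\ell^p)^2\big\rangle\le(256R)^2(1+K\Lambda)=O(K^2\Lambda^2T).$$
Summing Lemmas 5.3 and 5.4 over the players now yields
$$\mathrm{Reg}\le O(\Lambda)\Big(\mathrm{Reg}^*+B\ln N+\frac{MK^2\Lambda^2T}B+1\Big).$$
Substituting the value of $B$ proves the theorem. ∎

*Proof of Theorem 4.2.* Replace each strategy $A$ by the one that follows $A$ until some arm $J$ has been pulled $\tau$ times, and then pulls only $J$. This happens by step $K\tau\le T$.

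The new strategy is light, and its regret is at most $\mathrm{Reg}^p(A)+T\,\mathbb E[\Delta^p_J]$. Theorem 4.1 gives the first claim. The second follows from $\tau\,\mathbb E[\Delta_J^p]\le\mathrm{Reg}^p(A)$ and $T\le4K\tau$. ∎

*Proof of Corollary 4.5.* For each nonempty $U\subseteq[K]$, let $A_U$ run the elimination rule of the audit on $U$ for $\tau$ rounds, and then commit to a remaining arm. These strategies are light, and $\ln N\le K$.

Take $U=[K]\setminus\mathcal I_{2\epsilon}$. Since $|\Delta_i^p-\Delta_i^q|\le2\epsilon$, this set contains every player's optimal arms. All nonzero gaps exceed $4\sqrt{\Lambda/\tau}$. So, except with probability $Te^{-2\Lambda}$, each suboptimal arm of $U$ is removed within $\tau$ rounds, at cost at most $17\Lambda/\Delta_i^p$. Now apply Theorem 4.1. ∎

## C Proofs of Theorem 4.3 and Theorem 4.4

Both constructions use *hint arms*. A hint arm has a mean $a\in[1/4,1/2]$, a rate $\phi$, and a sign $s\in\{\pm1\}$.

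- With probability $1-\phi$, it pays $a$.
- Otherwise it pays $a\pm1/4$ if $s=+1$, and $a\pm1/8$ if $s=-1$, with a fair choice of $\pm$.

Each pull thus reveals the sign with probability $\phi$ and says nothing otherwise. Signs are drawn uniformly and independently for every hint arm and player. It suffices to prove each bound on average over a random instance.

### C.1 The Additive Term

*Proof of Theorem 4.3.* Let $k=\lfloor K/2\rfloor$, $L=\lfloor\ln N/(2\ln K)\rfloor$ and $m=\lfloor M/L\rfloor\ge K^3$. For a small universal constant $c_0$, set
$$\delta=\frac{c_0K}{\sqrt{\alpha mT\Lambda}},\qquad b=\frac{\delta T}{100\alpha},\qquad\Delta=b\wedge\frac14,\qquad\phi=\frac\Delta b .$$
The hypotheses imply $\delta K\le c_0$ and $\delta\le\Delta$.

**The instance.** There are $k$ hint arms with mean $1/2-\Delta$ and rate $\phi$. The other arms are Bernoulli, and $k$ of them are called *targets*.

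Split the players into $L$ blocks of $m$, and give any leftover players identical arms. Each block has an independent, uniformly random pair $(j,l)$ of a hint arm and a target. For a player in that block, target $l$ has mean $1/2+\delta s_j$, where $s_j$ is that player's sign on arm $j$. Every other Bernoulli arm has mean $1/2$.

**The class.** There is one strategy for each sequence of $L$ pairs, for a total of $k^{2L}\le N$. In a block where its pair is $(j,l)$, the strategy pulls $j$ until the sign appears, at most $\tau$ times. It then plays $l$ if it saw $+1$, and a different target otherwise. These strategies are light.

For the correct strategy, the hint pulls cost at most $(\Delta+\delta)/\phi\le2b$ per player. If $\phi=1$, it always sees the sign. Otherwise it misses the sign with probability at most $1/(\phi\tau)\le16bK/T$, which costs at most $16\delta Kb\le b$. Its regret is therefore at most $3bm$ per block.

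**Truncating the learner.** Fix a block and condition on the earlier blocks. Modify the learner so that it switches permanently to a target just before its number of hint pulls in the block would exceed $m\delta T/\Delta$.

If the switch occurs, the original learner has regret at least $m\delta T$, and the switch adds at most $2m\delta T$. So the modification at most triples the regret. The modified learner sees at most $\phi m\delta T/\Delta=100\alpha m$ signs in expectation.

**Information.** Let $P_{jl}$ be the law of the block's observations under the pair $(j,l)$. Let $P_0$ be the law when all targets are fair.

For the current player, let $W$ be the number of ones minus the number of zeros seen so far on arm $l$. Until $s_j$ is revealed, its posterior log-odds under $P_{jl}$ are
$$\lambda=W\ln\frac{1+2\delta}{1-2\delta},$$
and its posterior mean is $\tanh(\lambda/2)$. Only three kinds of observation contribute to the chain rule for $\mathrm{KL}(P_0\|P_{jl})$:

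- A pull of $l$ before $s_j$ is revealed contributes $O(\delta^4W^2)$.
- The first revelation of $s_j$ contributes $\ln\cosh(\lambda/2)=O(\delta^2W^2)$.
- A pull of $l$ after $s_j$ is revealed contributes $O(\delta^2)$.

Under $P_0$, we have $W^2\le2\Lambda n$ after $n$ pulls, for all players, targets and $n$, except with probability $2KMTe^{-\Lambda}$. The exceptional event contributes at most $(KMT)^{-30}$. Outside it, a player who pulls $l$ a total of $n_l$ times contributes
$$O\big(\Lambda\delta^2n_l\,\mathbf 1\{s_j\text{ is revealed}\}+\Lambda\delta^4n_l^2\big).$$

We sum over the players, average over $(j,l)$, and use $\sum_ln_l\le T$. Apart from the exceptional contribution, this gives
$$\frac1{k^2}\sum_{j,l}\mathrm{KL}(P_0\|P_{jl})=O\Big(\frac{\Lambda\delta^2T\alpha m}{k^2}+\frac{\Lambda m\delta^4T^2}k\Big)=O\Big(c_0^2+\frac{c_0^4K^3}m\Big).$$
For small $c_0$, Pinsker's inequality makes the average total variation distance at most $1/8$.

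**Regret.** Under $P_0$, a uniformly random target receives at most $mT/k\le mT/8$ pulls on average. So the special target receives at most $mT/4$ pulls on average under $P_{jl}$.

The optimal mean is $1/2+\delta/2$ in expectation, and only arm $l$ can have mean above $1/2$. The modified learner therefore has regret at least $m\delta T/4$, and the original has at least $m\delta T/12$. Summing over the blocks,
$$\mathbb E\big[\mathrm{Reg}-\alpha\,\mathrm{Reg}^*\big]\ge Lm\delta T\Big(\frac1{12}-\frac3{100}\Big)=\Omega\Big(K\sqrt{\frac{MTL}{\alpha\Lambda}}\Big).$$
Finally, $L\ge\ln N/(4\ln K)\ge\ln N/\Lambda$. ∎

### C.2 The Multiplicative Factor

*Proof of Theorem 4.4.* Use $k=K-2$ hint arms with mean $1/2$ and rate $\phi=k/(4T)$, together with two Bernoulli targets. One target has mean $1/2$ and the other has mean $1/2+\delta$, where $\delta=1/(8\sqrt T)$.

Draw a uniformly random set $U$ of $d$ hint arms, common to all players. For each player, the product of the signs in $U$ determines which target is better.

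**The class.** There is one strategy for each $d$-subset, so $\ln N\le d\ln K$. The strategy pulls each arm of its subset until the sign appears, and then plays the indicated target. The correct strategy has regret at most $\delta d/\phi\le d\sqrt T/K$ for every player.

**A reference model.** Suppose instead that each player's better target is chosen by a fair coin, independent of the signs and of $U$. The two possibilities for a player are then at KL divergence at most $4\delta^2T=1/16$. By Pinsker's inequality, each pull selects the better target with probability at most $0.6$. Every learner thus has regret at least $0.4\,M\delta T$ in this model.

**Comparison.** The product of the signs in $U$ is independent of any set of signs that omits a member of $U$. Hence the two models give the same joint law to the observations and the better targets, on the event that no player sees all the signs in $U$.

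In the reference model, $U$ is independent of the observations. The number $n$ of signs that a player sees is dominated by $\mathrm{Bin}(T,\phi)$. Since $k\ge2d$, that player sees all of $U$ with probability
$$\frac{\mathbb E\binom nd}{\binom kd}\le\frac{(T\phi)^d}{(k/2)^d}=2^{-d}.$$

The two models are therefore within total variation $M2^{-d}\le1/100$. Regret never exceeds $M\delta T$. So the learner's average regret in the true model is at least $0.39\,M\delta T\ge M\sqrt T/25$. ∎
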